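# The Price of Adaptive Corruption in the Differentially Oblivious Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially oblivious (DO) shuffler may leak information, provided that exchanging two honest clients' messages changes the leakage by at most $(\epsilon_1,\delta_1)$. Zhou and Shi proved that such a shuffler amplifies local differential privacy as well as a perfect shuffler does, at an additive cost of $\epsilon_1$, when $t$ of the $n$ clients are corrupted in advance.

We show that this theorem cannot be extended to adaptive corruptions, even when the shuffler is itself adaptively secure. The additive cost becomes

$$\epsilon_1+(e^{\epsilon_1}-1)\ln\frac{n}{n-t}.$$

We construct a shuffler for which the loss of randomized response reaches this value in the limit of a large local parameter and small $\delta$. We prove a matching asymptotic upper bound for every fixed finite-domain randomizer, when the honest fraction is constant and $\delta_1=o(n^{-3})$. For arbitrary discrete randomizers and sufficiently many honest clients, we prove a non-asymptotic bound whose additive cost is larger by $\epsilon_1(e^{\epsilon_1}-1)$.

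The lower bound extends to every single-message counting protocol with a common private-coin randomizer and mean square error $o(n)$. In contrast, for counting with sufficiently many honest clients, adding fixed dummy bits reduces the cost to $2\epsilon_1$.

## 1 Introduction

In the shuffle model [4, 8, 9], each client randomizes its data and sends the result to a shuffler, which hands the messages to an untrusted server in random order. Shuffling amplifies privacy. If the randomizer is $\epsilon_0$-locally differentially private (LDP), then the server's view is $(\epsilon,\delta)$-DP with $\epsilon=O(\sqrt{e^{\epsilon_0}\log(1/\delta)/n})$, as long as this quantity is small [10].

Perfect shufflers are expensive to implement, so Gordon et al. [12] and Bünz et al. [5] studied the weaker *differentially oblivious* shuffler. Improving on [12], Zhou and Shi [18] proved that an $(\epsilon_1,\delta_1)$-DO shuffler tolerating $t$ corruptions gives privacy loss

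$$\epsilon_1+O\left(\sqrt{\frac{e^{\epsilon_0}\log(1/\delta)}{n-t}}\right). \tag{1}$$

In (1), the two weaknesses of the system do not interact. Leakage costs $\epsilon_1$, and corruption only shrinks the crowd.

That analysis fixes the corrupted set before the execution. An adversary could instead use the leakage to decide whom to corrupt. One must then require the shuffler to be adaptively secure, and we ask whether this is enough:

> *Does an adaptively secure DO shuffler give the guarantee (1) against adaptive corruptions? If not, what does it give?*

### 1.1 Our Results and Contributions

Throughout, $n\ge2$ and $0\le t<n$. We write

$$u=\frac{n-t}{n},\qquad \beta=e^{\epsilon_1},\qquad K=e^{\epsilon_0},\qquad \Lambda(v)=\epsilon_1+(\beta-1)\ln\frac1v .$$

We also use the notation

$$\epsilon_0\star\lambda=\ln\frac{Ke^{\lambda}+1}{K+e^{\lambda}}.$$

This quantity is at most $\min(\epsilon_0,\lambda)$. It tends to $\lambda$ as $\epsilon_0\to\infty$, and to $\epsilon_0$ as $\lambda\to\infty$.

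First, we show that (1) fails under adaptive corruptions.

**Theorem 1** (Lower bound). *Let $\epsilon_0,\epsilon_1>0$, and suppose $v=u(1+1/K)\le1$. There is an adaptive $(\epsilon_1,0)$-DO shuffler with the following property. If its composition with $\epsilon_0$-LDP binary randomized response is $(\epsilon,\delta)$-DP against $t$ semi-honest adaptive corruptions, and $\delta<u/4$, then*

*(a) $\epsilon\ge\epsilon_0\star\Lambda(v)+\ln(1-4\delta/u)$, and*

*(b) $e^\epsilon\ge K\left(1-\frac{2\delta}{u}\exp(nv^\beta/K)\right)$.*

For example, with $\epsilon_1=3$ and $t=n/2$, the additive cost rises from $3$ to $\Lambda(1/2)>16$. If $\epsilon_0,\epsilon_1$ are fixed, $u\to0$ and $\delta=o(u)$, the loss tends to $\epsilon_0$. In that case the shuffler amplifies nothing, however many honest clients remain.

Second, we show that $\Lambda$ is the correct cost.

**Theorem 2** (Amplification under adaptive corruptions). *Let $\mathcal R$ be an $\epsilon_0$-LDP randomizer with discrete outputs, where $\epsilon_0>0$. Let $\Phi$ be an adaptive $(\epsilon_1,\delta_1)$-DO shuffler tolerating $t$ corruptions. Their composition has the following guarantees against $t$ adaptive corruptions.*

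*(a) Let $\delta\in(0,1)$, $n_*=n(u/\beta)^\beta$ and $\eta=8\sqrt{K\ln(n/\delta)/n_*}$. If $\beta\eta\le1/10$, the composition is $(\epsilon,\delta+4n^3\delta_1)$-DP for*

$$\epsilon=\epsilon_0\star\big(\Lambda(u)+(\beta-1)\epsilon_1+5\beta\eta\big).$$

*(b) Fix $\mathcal R$ with a finite input domain, and fix $\epsilon_1$, $u$ and $\zeta>0$. As $n\to\infty$, the composition is $\big(\epsilon_0\star(\Lambda(u)+\zeta),\ e^{-\Omega(n)}+O(n^3)\delta_1\big)$-DP.*

Take $\delta_1=o(n^{-3})$, and let $n\to\infty$ and then $\epsilon_0\to\infty$. Theorems 1(a) and 2(b) then show that $\Lambda(u)$ is exactly the smallest additive cost valid for all finite-domain randomizers.

The hypothesis of Theorem 2(a) is also necessary. For constant $\epsilon_1$ and $\delta\le n^{-2}$, it says that $nu^\beta$ is at least a constant times $K\ln(1/\delta)$. If this fails by a large enough constant factor, $u\le 1/2$ and $n$ is large, Theorem 1(b) gives $\epsilon\ge\epsilon_0-\ln2$. So the effective crowd size is $nu^\beta$, in place of the static $nu$.

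Third, we consider other protocols. Every accurate single-message counting protocol with a common private-coin randomizer pays the same cost (Corollary 9). With several messages per client, the dependence of the cost on $t$ can be removed.

**Theorem 3** (Multi-message counting). *There is a constant $c$ such that the following holds for $\epsilon,\delta\in(0,1)$ and $n-t\ge c\beta\ln(2n/\delta)/\epsilon^2$. There is a protocol for summing bits in which each client sends $m=O(\log(n/\delta)/\epsilon)$ one-bit messages, and whose mean square error is $O(\beta\log(n/\delta)/(u\epsilon^2))$. With any adaptive $(\epsilon_1,\delta_1)$-DO shuffler tolerating $t$ corruptions, it is $(2\epsilon_1+\epsilon,\ \delta+mn^4\delta_1)$-DP against $t$ adaptive corruptions.*

The protocol is randomized response padded with a *fixed* number of zeros and ones. Such padding has no effect under a perfect shuffler, since the server can subtract it. The factor $2$ is tight for this protocol (Proposition 15).

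**Techniques.** Differential obliviousness restricts how the leakage distinguishes one honest client from another. It allows the adversary to learn something that holds equally for all clients who are still honest. Our shuffler names clients one at a time, favoring those who sent a marked message, and corrupting each named client unlocks the next name. The survivors remain interchangeable, while survival becomes strong evidence of an unmarked message.

For the upper bound, we cannot reveal which clients are "clones", as the static proofs do, because the adversary would corrupt them. We instead show that no adversary unbalances two kinds of hidden clients faster than a race between exponential clocks. We then show that some kind of hidden client survives in large numbers.

## 2 Preliminaries and Definitions

A randomizer $\mathcal R$ is $\epsilon_0$-LDP if $\Pr[\mathcal R(x)=y]\le K\Pr[\mathcal R(x')=y]$ for all $x,x',y$. Binary randomized response flips its input with probability $1/(K+1)$.

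We use two facts about a binomial variable $X$ with mean $M$. First, $\Pr[X\ge\lfloor M\rfloor]\ge1/2$ [15]. Second, for $0<\eta\le1/10$, the Chernoff bounds give

$$\Pr[X\ge e^\eta M]\le e^{-\eta^2M/3},\qquad \Pr[X\le e^{-\eta}M]\le e^{-\eta^2M/3}. \tag{2}$$

### 2.1 Adaptive Corruptions and the DO-Shuffle Model

A shuffler is a protocol that takes $m$ messages from each client and gives the server a random permutation of all of them. Unless stated otherwise, $m=1$. The parties may learn further information while running it.

The adversary $\mathcal A$ controls the server. During or after the execution, it corrupts at most $t$ clients, one at a time, and learns the state of each. Finally it outputs a bit. We write $C$ for the final corrupted set.

The next two definitions are those of [18], with the corrupted set chosen adaptively.

**Definition 4** (Adaptive DP). *A protocol is $(\epsilon,\delta)$-DP against $t$ adaptive corruptions if, for every such $\mathcal A$ and all input vectors $\mathbf x,\mathbf x'$ that differ only at client $i$,*

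$$\Pr_{\mathbf x}[\mathcal A=1,\ i\notin C]\le e^\epsilon\Pr_{\mathbf x'}[\mathcal A=1,\ i\notin C]+\delta.$$

**Definition 5** (Adaptive DO shuffler). *A shuffler is adaptive $(\epsilon_1,\delta_1)$-DO, tolerating $t$ corruptions, if the following holds for every such $\mathcal A$. Whenever $\mathbf y'$ arises from $\mathbf y$ by exchanging one message of client $i$ with one message of client $j$,*

$$\Pr_{\mathbf y}[\mathcal A=1,\ i,j\notin C]\le \beta\Pr_{\mathbf y'}[\mathcal A=1,\ i,j\notin C]+\delta_1.$$

Our attacks are semi-honest. Our upper bounds hold in whichever model, semi-honest or malicious, the shuffler is secure in. Their reductions only run $\mathcal A$ with advice and look up probabilities in polynomial-size tables. They therefore also apply to non-uniform polynomial-time adversaries, up to negligible rounding error.

## 3 A Lower Bound for Privacy Amplification under Adaptive Corruptions

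### 3.1 The Clock Shuffler

Fix a set $S$ of *marked* messages and $v\in(0,1]$, and put $T=\ln(1/v)$. Let $\kappa_i$ be the number of marked messages sent by client $i$. The shuffler $\Phi_{S,v}$ is run by a trusted party with private channels. It outputs a uniformly random permutation of the messages, and independently does the following.

1. It gives client $i$ an independent exponential clock of rate $\lambda_i=1+(\beta-1)\kappa_i$. Let $a_1,\dots,a_r$ be the clients whose clocks ring by time $T$, in order of ringing. Call the other clients *silent*.
2. It draws a bit $h$ with $\Pr[h=1]=\beta^{-\kappa_1}/2$.
3. It forms the tape $w=(a_1,\dots,a_r,\mathsf{end}_h,0,\dots,0)\in\mathbb Z_{n+3}^{n+1}$, where $\mathsf{end}_h=n+1+h$.
4. It sends each client $i$ an independent uniform pad $p_i\in\mathbb Z_{n+3}^{n+1}$. For each $l$, it sends the server $w_l+\sum_{q\le\min(l-1,r)}p_{a_q}[l]$.

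**Lemma 6.** *For any $m$, the shuffler $\Phi_{S,v}$ is adaptive $(\epsilon_1,0)$-DO and tolerates any number of corruptions.*

*Proof.* First fix a set $C$ that contains neither of the exchanging clients $i,j$. The pads of $C$ decode the tape up to and including its first symbol outside $C$. If that symbol is a client, its pad makes all later ciphertexts uniform and independent. If it is an end symbol, the rest of the tape is zero. So the joint view of $C$ and the server can be simulated from the messages of $C$, the multiset of all messages, and the decoded prefix. The exchange changes neither of the first two.

Consider a prefix consisting of $a_1,\dots,a_q\in C$ and one further symbol. Put

$$W=\sum_{l\notin\{a_1,\dots,a_q\}}\lambda_l,\qquad \varphi(\tau)=\prod_{l\le q}\lambda_{a_l}e^{-\lambda_{a_l}\tau_l},$$

where $\tau$ ranges over $0=\tau_0<\tau_1<\dots<\tau_q\le T$. If the further symbol is a client $a\notin C$, the prefix has probability

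$$\lambda_a\int\varphi(\tau)\int_{\tau_q}^Te^{-W\tau'}d\tau'\,d\tau .$$

If it is $\mathsf{end}_b$, the prefix has probability

$$\Pr[h=b]\;e^{-WT}\int\varphi(\tau)\,d\tau .$$

The exchange preserves $\varphi$. It also preserves $\kappa_i+\kappa_j$, and hence $W$. Each $\kappa_l$ changes by at most one, so $\lambda_a$ and $\Pr[h=1]$ change by a factor of at most $\beta$. Also $\Pr[h=0]$ changes by a factor of at most $2-1/\beta\le\beta$. This proves the claim for a fixed $C$.

Now fix the coins of an adaptive adversary. The event "$\mathcal A$ corrupts exactly $C$ and outputs 1" is determined by the view of $C$ and the server. Summing over all $C$ that avoid $i$ and $j$ proves the lemma. A malicious adversary can additionally replace the messages of clients corrupted before submission, but it does so identically under $\mathbf y$ and $\mathbf y'$. □

### 3.2 The Attack

The adversary reads the tape, corrupting each named client to decode the next symbol. It outputs 0 if client 1 is named or more than $t$ clients are named. Otherwise it reaches $\mathsf{end}_h$ and outputs $h$.

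Let $\kappa(x)$ be the random number of marked messages in $\mathcal R(x)$.

**Lemma 7.** *Suppose $\Pr[\kappa(x)=0]\ge1-\gamma$ and $v=u/(1-\gamma)\le1$. Give clients $2,\dots,n$ the input $x$, and let $P(x_1)$ be the probability that the attack outputs 1 when client 1 holds $x_1$. Then*

$$P(x_1)=\frac{v\pi}{2}\,\mathbb E\big[e^{-\Lambda(v)\kappa(x_1)}\big]$$

*for some $\pi\ge1/2$ that does not depend on $x_1$. In particular, $P(x)\ge u/4$.*

*Proof.* Let $\pi$ be the probability that at least $n-1-t$ of clients $2,\dots,n$ are silent. They are silent independently, each with probability at least $(1-\gamma)v=u$. Since $(n-1)u\ge n-1-t$, we have $\pi\ge1/2$.

Independently of those clients, given $\kappa_1$, the probability that client 1 is silent and $h=1$ is

$$v^{1+(\beta-1)\kappa_1}\beta^{-\kappa_1}/2=(v/2)\,e^{-\Lambda(v)\kappa_1}.$$

Finally, $P(x)\ge(v/4)(1-\gamma)=u/4$. □

**Proof of Theorem 1.** Take $S=\{1\}$, $x=0$ and $\gamma=1/(K+1)$. Lemma 7 gives

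$$\frac{P(0)}{P(1)}=\frac{K+e^{-\Lambda(v)}}{1+Ke^{-\Lambda(v)}}=e^{\epsilon_0\star\Lambda(v)}.$$

Privacy requires $e^\epsilon P(1)\ge P(0)-\delta\ge(1-4\delta/u)P(0)$. This proves (a).

For (b), change the last step of the attack. On reaching the end symbol, output 1 if all uncorrupted clients sent 0. The adversary can check this by removing the corrupted clients' messages from the shuffled output.

Let $G$ be the event that, among clients $2,\dots,n$, no silent client sent 1 and at least $n-1-t$ are silent. The first condition has probability

$$(1-\gamma v^\beta)^{n-1}\ge\exp(-nv^\beta/K).$$

Given that condition, these clients remain independent, and each is silent with probability at least $u$. Hence $\Pr[G]\ge\frac12\exp(-nv^\beta/K)$.

The attack outputs 1 with probability $\Pr[\mathcal R(x_1)=0]\cdot v\Pr[G]$. This equals $u\Pr[G]$ for $x_1=0$ and $u\Pr[G]/K$ for $x_1=1$. Definition 4 now gives (b). □

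### 3.3 Application: Protocols beyond Randomized Response

Lemma 7 needs neither local privacy nor a single message. The argument for Theorem 1(a) therefore gives the following.

**Corollary 8.** *Let $\mathcal R$ be an $m$-message randomizer. Suppose that $\Pr[\kappa(x)=0]\ge1-\gamma$ and $\Pr[\kappa(x')\ge k]\ge1-\gamma$, where $v=u/(1-\gamma)\le1$. If the composition of $\mathcal R$ with $\Phi_{S,v}$ is $(\epsilon,\delta)$-DP against $t$ adaptive corruptions, then*

$$e^\epsilon\ge\frac{1-4\delta/u}{\gamma/(1-\gamma)+e^{-k\Lambda(v)}}.$$

This applies to both multi-message protocols of [18]:

- In their histogram protocol on a domain of size $n$, a client sends its item and $\rho$ uniform items. Take $S=\{x'\}$, $k=1$ and $\gamma=\rho/n$.
- In their summation protocol, a client sends $m$ digits by randomized response. Choose $x,x'$ that differ in every digit, and mark the digits of $x'$. Then $k=m$, and $\gamma$ is the probability that some digit is randomized.

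**Corollary 9** (Single-message counting). *Suppose each client applies the same private-coin, single-message randomizer to a bit, and the server estimates the sum from the messages with mean square error at most $\sigma^2$ on every input. If $\gamma=4\sigma^2/n\le1-u$, then Corollary 8 applies with $k=1$ for some $S$. In particular, for fixed $\epsilon_1$ and fixed $u<1$, if $\sigma^2=o(n)$ and $\delta=o(1)$, then $\epsilon\ge\Lambda(u)-o(1)$.*

*Proof.* Let $P_b$ be the law of $\mathcal R(b)$, and let $\gamma'=\sum_y\min(P_0(y),P_1(y))$. With probability $\gamma'$, a client's message is drawn from a law that does not depend on its input.

Take uniform inputs. Reveal all messages, the set of clients whose messages were drawn in this way, and the inputs of the other clients. The expected conditional variance of the sum is still $\gamma'n/4$. Hence $\gamma'\le\gamma$.

The set $S=\{y:P_1(y)>P_0(y)\}$ satisfies $P_0(S)+P_1(S^c)=\gamma'$, so it meets the hypotheses of Corollary 8. □

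## 4 A Matching Privacy Amplification Theorem

### 4.1 Background on Clones

Fix an adversary and two input vectors in which client 1 holds $x_1$ or $x_1'$. Let $Q_i$ be the law of $\mathcal R(x_i)$, and let $Q_1'$ be the law of $\mathcal R(x_1')$. Following [16, 10], define the probability distributions

$$D_0=\frac{KQ_1-Q_1'}{K-1},\qquad D_1=\frac{KQ_1'-Q_1}{K-1}.$$

Then $Q_1=(KD_0+D_1)/(K+1)$ and $Q_1'=(D_0+KD_1)/(K+1)$. Moreover, $D_0+D_1\le2KQ_i$ for every $i$.

Let $d_b=\Pr[\mathcal A=1,\ 1\notin C]$ when client 1's message is drawn from $D_b$. For $\epsilon=\epsilon_0\star\lambda$, direct calculation gives

$$\frac{Kd_0+d_1}{K+1}-e^\epsilon\,\frac{d_0+Kd_1}{K+1}=\frac{K-1}{K+e^\lambda}\,(d_0-e^\lambda d_1). \tag{3}$$

To prove $(\epsilon_0\star\lambda,\delta')$-DP, it therefore suffices to show $d_0\le e^\lambda d_1+\delta'$.

**Labels.** Fix $0<\alpha\le1/(3K)$. For the analysis, give client $i$ an independent uniform $\xi_i\in[0,1]$, and let $y_i$ be its message. Call $i$ a *0-clone* if $\xi_i<\alpha D_0(y_i)/Q_i(y_i)$. Call it a *1-clone* if $\xi_i$ lies in the next interval of length $\alpha D_1(y_i)/Q_i(y_i)$. A client is a $b$-clone with probability $\alpha$, and conditioned on this its message has law $D_b$.

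**Planted experiments.** In $\mathbf{Expt}_j$, client $j$ is *planted*: it sends a sample of $D_0$ and carries no label. Every other client $i$ samples from $Q_i$. The run stops if $\mathcal A$ asks to corrupt $j$.

We write $\mathbf P_j[F]$ for the probability in $\mathbf{Expt}_j$ that $F$ occurs **and** $j\notin C$. Let $N_b$ be the number of $b$-clones that are uncorrupted at the end. A planted client is never counted.

### 4.2 Counting the Surviving Clones

We use differential obliviousness only through Lemma 10 below.

A *test for $(i,j)$* runs $\mathcal A$, but stops without carrying out any request to corrupt $i$, $j$ or a planted client. It outputs a number in $[0,1]$, which may depend on its view and on the labels of the clients other than $i,j$. Let $G_{ij}(P,P')$ be its expected output when the messages of $i$ and $j$ are drawn independently from $P$ and $P'$. A prime on a count means that clients $i$ and $j$ are left out.

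**Lemma 10** (Swapping). *Every test satisfies $G_{ij}(P,P')\le\beta\,G_{ij}(P',P)+\delta_1$.*

*Proof.* Condition on the two samples, and on the messages, randomizer coins and labels of the other clients. The test becomes an adversary against $\Phi$ that outputs 1 with the probability it has computed. Apply Definition 5 and average. □

The next lemma plays the role of the matching argument of [12, 18].

**Lemma 11.** *For every $\rho>0$, we have $d_0\le\beta\rho\,d_1+\mathbf P_1[N_0+1>\rho N_1]+n\delta_1$.*

*Proof.* For $j\ge2$, use the test for $(1,j)$ with output

$$\frac{\mathbf 1[\mathcal A=1,\ \ 1,j\notin C,\ \ N_0'+1\le\rho(N_1'+1)]}{N_1'+1}.$$

If $N_0+1\le\rho N_1$, then $N_1\ge1$, and each surviving 1-clone contributes $1/N_1$. Hence

$$\alpha\sum_jG_{1j}(D_0,D_1)=\mathbf P_1[\mathcal A=1,\ N_0+1\le\rho N_1].$$

After the swap, client 1 samples from $D_1$ and $j$ is a 0-clone. In that experiment,

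$$\alpha\sum_jG_{1j}(D_1,D_0)=\mathbb E\left[\frac{N_0}{N_1+1}\,\mathbf 1[\mathcal A=1,\ 1\notin C,\ N_0\le\rho(N_1+1)]\right]\le\rho\,d_1 .$$

Apply Lemma 10 to each term. □

It remains to bound $N_0/N_1$. The main step compares an arbitrary adversary with exponential clocks.

**Lemma 12** (Race). *Let $I\subseteq\{2,\dots,n\}$. Suppose each client in $I$ is independently red with probability $\alpha_R$, blue with probability $\alpha_B$, and otherwise neither. Suppose all red clients have conditional message law $P_R$, and all blue clients have conditional message law $P_B$. Let $R$ and $B$ count the uncorrupted red and blue clients at the end. For all $a>0$, $b\ge0$ and $w\in(0,1]$,*

$$\mathbf P_1[R\ge a,\ B\le b]\le\Pr[\mathrm{Bin}(|I|,\alpha_Rw)\ge a]+\Pr[\mathrm{Bin}(|I|,\alpha_Bw^\beta)\le b]+n^2\delta_1 .$$

*Proof.* Start $x$ red clocks of rate 1 and $y$ blue clocks of rate $\beta$. Let $\psi(x,y)$ be the probability that, at some time, at least $a$ red clocks and at most $b$ blue clocks have yet to ring. This function is nondecreasing in $x$ and nonincreasing in $y$. Define

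$$\Delta^+(x,y)=\psi(x,y-1)-\psi(x,y),\qquad \Delta^-(x,y)=\psi(x,y)-\psi(x-1,y).$$

Both lie in $[0,1]$. If $x<a$ or $y\le b$, then $\Delta^+=0$. Otherwise, conditioning on the first ring gives $\beta y\Delta^+=x\Delta^-$. So for all $x,y\ge1$,

$$\beta y\,\Delta^+(x,y)\le x\,\Delta^-(x,y). \tag{4}$$

Now follow $\psi$ along $\mathbf{Expt}_1$, evaluating it at the current numbers $(x,y)$ of uncorrupted red and blue clients. It rises by $\Delta^+$ when a blue client is corrupted, and falls by $\Delta^-$ when a red client is corrupted. Let $U^+$ be its expected total rise and $U^-$ its expected total fall.

For distinct $i,j\in I$, use the following test. If $\mathcal A$ asks for $j$ before asking for $i$ or 1, output $\Delta^+(x'+1,y'+1)/(x'+1)$, evaluated at that moment. Otherwise output 0. Since $\Delta^+(0,y)=0$, each rise is split equally among the uncorrupted red clients $i$. Thus

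$$U^+=\alpha_R\alpha_B\sum_{i\ne j}G_{ij}(P_R,P_B).$$

In the swapped sum $\alpha_R\alpha_B\sum_{i\ne j} G_{ij}(P_B,P_R)$, the requested client $j$ is red and $i$ ranges over the uncorrupted blue clients. Each red corruption contributes $y\Delta^+(x,y)/x$, which is at most $\Delta^-(x,y)/\beta$ by (4). Lemma 10 therefore gives $U^+\le U^-+n^2\delta_1$.

On the event in the statement, the final value of $\psi$ is 1. The probability of that event is thus at most $n^2\delta_1$ plus the expected initial value of $\psi$.

To bound this expectation, inspect the clocks at time $T=\ln(1/w)$. If the event defining $\psi$ occurs by time $T$, then at most $b$ blue clocks remain at time $T$. If it occurs later, then at least $a$ red clocks remain at time $T$. Averaged over the colors, these two counts have the stated binomial laws. □

Put $M=\alpha(n-1)$. For $0<\eta\le1/10$ and $0<v\le1$, define

$$p=2\exp(-\eta^2Mv^\beta/3)+n^2\delta_1 .$$

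**Lemma 13.** *If $\eta e^{-\eta}Mv^\beta\ge1$, then*

$$d_0\le e^{\Lambda(v)+3\eta}d_1+\mathbf P_1[N_1\le e^{-\eta}Mv^\beta]+np+n\delta_1 .$$

*Proof.* For each integer $b$ with $e^{-\eta}Mv^\beta<b<n$, define $w>v$ by $b=e^{-\eta}Mw^\beta$. We claim that

$$\mathbf P_1[N_1=b,\ N_0\ge e^\eta Mw]\le p.$$

For $w\le1$, apply Lemma 12 and (2) with 0-clones red and 1-clones blue. For $w>1$, apply (2) to the initial number of 0-clones.

Outside these at most $n$ events, $N_1>e^{-\eta}Mv^\beta$ implies

$$\frac{N_0+1}{N_1}\le e^{2\eta}w^{1-\beta}+\eta\le e^{3\eta}v^{1-\beta}.$$

Apply Lemma 11 with $\rho=e^{3\eta}v^{1-\beta}$. □

### 4.3 Completing the Proof of Theorem 2

We still need a lower bound on $N_1$. We obtain it by racing the 1-clones against a kind of client that must survive in large numbers. For a finite input domain, clients with equal inputs provide such a kind.

**Proof of Theorem 2(b).** Let $\mathcal X$ be the input domain. Choose a constant $\eta<\min(1/10,u/5)$ with $1/\eta$ an integer and $\Lambda(u-5\eta)+3\eta\le\Lambda(u)+\zeta$. Set $\alpha=\eta/(2K)$.

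Call client $i$ *plain* if $\xi_i\ge\eta$. A plain client is not a clone, and its conditional message law is $Q_i$. Let $I_x=\{i\ge2:x_i=x\}$, and call this class *large* if $|I_x|\ge\eta(n-1)/|\mathcal X|$.

Apply Lemma 12 within each large class, with plain clients red and 1-clones blue. Outside an event of $\mathbf P_1$-measure $e^{-\Omega(n)}+O(n^2)\delta_1$, every large class has two properties:

- It has at most $2\eta|I_x|$ clients that are not plain.
- For each $w\in\{\eta,2\eta,\dots,1\}$, if at least $w|I_x|$ of its plain clients survive, then more than $e^{-\eta}\alpha w^\beta|I_x|$ of its 1-clones survive.

For a large class, let $w_x$ be the fraction of its clients that are plain and survive, rounded down to a multiple of $\eta$. For other classes let $w_x=0$. Small classes, non-plain clients and rounding together discard at most $4\eta(n-1)$ survivors. So for large $n$,

$$\sum_x|I_x|w_x\ge un-1-4\eta(n-1)\ge(u-5\eta)(n-1).$$

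By convexity, $N_1>e^{-\eta}\alpha\sum_x|I_x|w_x^\beta\ge e^{-\eta}M(u-5\eta)^\beta$. Lemma 13 with $v=u-5\eta$, followed by (3), finishes the proof. □

In general all the laws $Q_i$ may differ, and we need another argument. Set $\alpha=1/(3K)$. For $l\in[n]$, call a non-planted client $i$ an *$l$-twin* if $\xi_i>1-\alpha Q_l(y_i)/Q_i(y_i)$. This event has probability $\alpha$, and conditioned on it the message has law $Q_l$. No twin is a clone, because $\alpha(D_0+D_1+Q_l)\le Q_i$.

Let $Z_l$ be the number of uncorrupted $l$-twins at the end, and let $Z=\max_lZ_l$.

**Lemma 14** (Some twins survive). *Let $H=\alpha(n-t-1)/\beta$ and $0<\eta\le1/10$. If $\eta H\ge1$, then*

$$\mathbf P_1[Z\le(1-2\eta)H]\le n^2\big(e^{-\eta^2H}+\delta_1\big).$$

*Proof.* Let $\mu=\sum_j\mathbf P_j$. This measure has total mass at most $n$, and we write $\mu(\cdot)$ for integrals against it. Put $z_0=(1-2\eta)H$ and $f(z)=\min\{1,(1-\eta)^{z-z_0}\}$.

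For each pair $i\ne j$, use the test with output $f(Z')\,\mathbf 1[i,j\notin C]$. In both $\mathbf{Expt}_i$ and $\mathbf{Expt}_j$ we have $Z-1\le Z'\le Z$, and hence

$$f(Z)\le f(Z')\le f(Z)/(1-\eta).$$

At least $n-t-1$ clients survive besides the planted one. By Lemma 10,

$$(n-t-1)\,\mu(f(Z))\le\sum_{i\ne j}G_{ij}(Q_i,D_0)\le\beta\sum_{i\ne j}G_{ij}(D_0,Q_i)+n^2\delta_1 .$$

The experiment defining $G_{ij}(D_0,Q_i)$ is $\mathbf{Expt}_i$ conditioned on $j$ being an $i$-twin. Summing over $j$ counts the surviving $i$-twins, of which there are $Z_i\le Z$. Therefore

$$\sum_{i\ne j}G_{ij}(D_0,Q_i)\le\frac{\mu(Zf(Z))}{\alpha(1-\eta)}.$$

Combining the last two displays gives

$$\mu\Big(\big((1-\eta)H-Z\big)f(Z)\Big)\le n^2\delta_1 .$$

The integrand is at least $\eta H\ge1$ when $Z\le z_0$. It is nonnegative when $Z\le(1-\eta)H$. Elsewhere it is at least $-n(1-\eta)^{\eta H}\ge-ne^{-\eta^2H}$. Hence $\mu[Z\le z_0]\le n^2\delta_1+n^2e^{-\eta^2H}$, and $\mathbf P_1\le\mu$ gives the claim. □

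**Proof of Theorem 2(a).** Take $\eta$ as in the theorem and $v=e^{-5\eta}u/\beta$. We have $n-t\ge n_*$, and the hypothesis gives $n_*\ge6400\ln(n/\delta)$. It follows that $n\ge4$ and $\eta(n-t)\ge1$. Hence

$$(1-2\eta)H\ge(1-2\eta)(1-\eta)\frac{Mu}{\beta}\ge e^{-4\eta}\frac{Mu}{\beta}=e^\eta Mv .$$

Also $M\ge n/(4K)$ and $e^{-5\beta\eta}\ge e^{-1/2}$, so

$$\eta^2H\ge\eta^2Mv^\beta\ge\frac{\eta^2n_*}{7K}\ge9\ln(n/\delta).$$

Thus Lemmas 13 and 14 apply, and $p\le2(\delta/n)^3+n^2\delta_1$.

For each $l$, apply Lemma 12 and (2) with $l$-twins red and 1-clones blue. This gives

$$\mathbf P_1[Z_l\ge e^\eta Mv,\ N_1\le e^{-\eta}Mv^\beta]\le p.$$

By Lemma 14 and a union bound over $l$,

$$\mathbf P_1[N_1\le e^{-\eta}Mv^\beta]\le n^2\big((\delta/n)^9+\delta_1\big)+np .$$

Lemma 13 now yields $d_0\le e^{\Lambda(v)+3\eta}d_1+\delta+4n^3\delta_1$. Finally,

$$\Lambda(v)+3\eta\le\Lambda(u)+(\beta-1)\epsilon_1+5\beta\eta,$$

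and (3) completes the proof. □

## 5 Multi-message DO-shuffle Protocols

### 5.1 Counting with Fixed Padding

With one message per client, a swap cannot change how many honest clients report 0. With padding, a client can change its report by swapping with another client's dummy bit. Differential obliviousness then limits the bias among the survivors directly.

**The protocol.** Put

$$\eta=\frac\epsilon4,\qquad k=\left\lceil\frac{\ln(2n/\delta)}{\eta}\right\rceil,\qquad b_0=\left\lceil \frac k\eta\right\rceil,\qquad \alpha=\frac{4\beta(b_0+k)}{n-t-1}.$$

For a large enough constant $c$, the hypothesis of Theorem 3 ensures $\alpha\le1/4$.

Client $i$ sets $z_i=0$ with probability $\alpha$, sets $z_i=1$ with probability $\alpha$, and otherwise sets $z_i=x_i$. In the first two cases we call it a 0-clone or a 1-clone. It sends $m=2k+1$ bits in random order, of which $k+z_i$ are ones.

The server recovers $\sum_iz_i$ and outputs $(\sum_iz_i-\alpha n)/(1-2\alpha)$.

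**Proof of Theorem 3.** The estimate is unbiased and has variance at most $4\alpha n$, which gives the error bound.

For privacy, let $B_q$ be the uniform law on $m$-bit strings with $q$ ones. Exchanging a random 0 of client $i$ with a random 1 of client $j$ turns $B_q\times B_{q'}$ into $B_{q+1}\times B_{q'-1}$. As in Lemma 10, for $q<m$ and $q'\ge1$, every test satisfies

$$G_{ij}(B_q,B_{q'})\le\beta\,G_{ij}(B_{q+1},B_{q'-1})+\delta_1. \tag{5}$$

In particular, Lemma 11 holds with $D_b=B_{k+b}$.

For $0\le r\le k$, let $\mu_r$ be the measure $\sum_j\mathbf P_j$ with the planted client sampling from $B_{k-r}$. Each $\mu_r$ has mass at most $n$, and $\mathbf P_1\le\mu_0$.

*Many 1-clones survive.* Use the tests $\mathbf 1[i,j\notin C,\ N_1'\le b]$, with $j$ planted. Client $i$'s law is a mixture of $B_{k+1}$ and $B_k$, and we apply (5) to the second component. Summing over pairs gives, for $r<k$,

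$$(n-t-1)\,\mu_r[N_1\le b]\le\frac{b+1}{\alpha}\Big(\mu_r[N_1\le b+1]+\beta\mu_{r+1}[N_1\le b+1]\Big)+n^2\delta_1 .$$

Let $\nu_r=\max_{r'\le r}\mu_{r'}[N_1\le b_0+r]$. Our choice of $\alpha$ gives $\nu_r\le\nu_{r+1}/2+n^2\delta_1$ for $r<k$. Therefore

$$\mu_0[N_1\le b_0]\le n2^{-k}+2n^2\delta_1. \tag{6}$$

*The survivors are nearly balanced.* Apply (5) to the tests $\mathbf 1[i,j\notin C,\ N_0'=a-1,\ N_1'=b]$. For $r<k$, this gives

$$a\,\mu_r[N_0=a,N_1=b]\le\beta(b+1)\,\mu_{r+1}[N_0=a-1,N_1=b+1]+n^2\delta_1 .$$

If $a\ge\beta e^\eta(b+k)+k$, we can iterate this $k$ times from $r=0$, gaining a factor $e^{-\eta}$ each time. Summing over all such pairs $(a,b)$ gives

$$\mu_0[N_0\ge\beta e^\eta(N_1+k)+k]\le ne^{-\eta k}+kn^4\delta_1. \tag{7}$$

*Conclusion.* Outside the events in (6) and (7),

$$\frac{N_0+1}{N_1}\le\beta e^\eta(1+\eta)+2\eta\le\beta e^{4\eta}.$$

Since $n2^{-k}+ne^{-\eta k}\le\delta$, Lemma 11 gives $d_0\le e^{2\epsilon_1+\epsilon}d_1+\delta+mn^4\delta_1$. Exchanging the roles of 0 and 1 gives the reverse inequality. Under either input, the probability in Definition 4 is a convex combination of $d_0$ and $d_1$, so the theorem follows. □

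This separates the single-message and multi-message models in privacy loss. Take constant $\epsilon,\epsilon_1>0$, together with $\delta_1=0$, $\delta=n^{-2}$ and $n-t=\lceil\sqrt n\rceil$. The padded protocol has mean square error $O(\sqrt n\log n)$ and constant loss. By Corollary 9, every single-message protocol of the kind considered there with the same error has loss $\Omega(\log n)$ under some adaptive $(\epsilon_1,0)$-DO shuffler.

### 5.2 Tightness of the Factor Two

The next shuffler leaks only once, and only to the server. Corrupting a client reveals nothing about the shuffler. The case $k=0$ is ordinary randomized response, so (1) fails under adaptive corruptions even for shufflers of this restricted form.

**Proposition 15.** *For all $\epsilon_1,\zeta>0$ there is a constant $u_0>0$ with the following property. Consider the protocol above with any $k\ge0$ and $\alpha=o(1)$. There is an adaptive $(\epsilon_1,0)$-DO shuffler that sends nothing to the clients, under which $(\epsilon,\delta)$-DP against $t$ adaptive corruptions requires $\epsilon\ge2\epsilon_1-\zeta$ whenever $u\le u_0$, $\delta=o(1)$ and $n$ is large.*

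*Proof.* Choose $0<\theta<\epsilon_1$ and an integer $J\ge2$ with $\theta(2-1/J)>2\epsilon_1-\zeta$. Let $q>0$ be a small constant, and let $z_i$ be the majority of client $i$'s bits.

The shuffler puts each client $i\ge2$ into a set $F$ independently, with probability $qe^{\theta(1-1/J)z_i}$. Let $\Sigma=\sum_{i\in F}z_i$. With probability

$$q\exp\big(\theta z_1+(\theta/J)(\Sigma\bmod J)\big),$$

it announces $F$ to the server. Otherwise it announces $\bot$.

Raising one $z_i$ from 0 to 1 changes the log-probability of announcing a given $F$ as follows:

- by $\theta$, if $i=1$;
- by $\theta$ or $0$, if $i\in F$;
- by an amount in $[-O(q),0]$, otherwise.

A swap raises at most one $z_i$ and lowers at most one, so it changes this log-probability by at most $\theta+O(q)$ in absolute value. The probability of $\bot$ is always $1-O(q)$. For small $q$, the server's view therefore changes by a factor of at most $\beta$. Corrupting clients outside the swap reveals only unchanged messages, so Definition 5 holds.

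Let $u_0=q/2$, and give clients $2,\dots,n$ the input 1. With probability $1-o(1)$ we have $|F|\ge n-t$. If such an $F$ is announced, the adversary corrupts everyone outside $F\cup\{1\}$ and computes $z_1+\Sigma$ from the shuffled output. It outputs 1 if $J$ divides this sum, and it outputs 0 in all other cases.

The variable $\Sigma$ is binomial, with success probability bounded away from 0 and 1, so $\Sigma\bmod J$ tends to uniform. The probability of outputting 1 thus tends to $(q/J)e^{\theta(2-1/J)}$ when $x_1=1$, and to $q/J$ when $x_1=0$. □

## 6 Related Work

**Privacy amplification in the shuffle model.** Amplification theorems were developed in [8, 9, 3]. Feldman, McMillan and Talwar [10] obtained the optimal rate, and Takagi and Liew [17] recently gave refined analyses beyond pure LDP. Section 4.1 uses the clones of [10] and the decomposition of Kairouz, Oh and Viswanath [16]. The adaptivity treated in [9, 10] concerns the choice of randomizers, rather than the choice of corrupted clients.

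**From the shuffle model to the DO-shuffle model.** The closest results are the amplification theorems of Gordon et al. [12], Zhou and Shi [18], and Zhou, Shi, Chan and Maimon [19]. The idea of exchanging the target's message with that of a clone comes from this line of work. Ghazi et al. [11] and Balle, Bell and Gascón [2] analyze other imperfect shufflers. To our knowledge, these analyses either have no corruptions or fix the corrupted set in advance, so our lower bounds do not contradict them.

**Adaptive security and related techniques.** The gap between static and adaptive security is classical [6], and standard encryption security can fail under selective opening [14]. In our examples the shuffler is already adaptively secure, and the extra loss arises from composing it with the randomizer.

Three of our tools have precedents elsewhere. The cancellation in Lemma 6 resembles the analysis of repeated selection by Gupta et al. [13]. Representing an urn by exponential clocks is standard [1]. The exponential test function in Lemma 14 is in the spirit of concentration by exchangeable pairs [7].

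## 7 Conclusion

Under adaptive corruptions, the additive cost of a DO shuffler grows from $\epsilon_1$ to $\epsilon_1+(e^{\epsilon_1}-1)\ln\frac n{n-t}$. This value is asymptotically exact over finite-domain randomizers, for a constant honest fraction and $\delta_1=o(n^{-3})$. For counting, fixed padding lowers it to $2\epsilon_1$.

Our lower bounds concern what the DO definition guarantees. They are not attacks on the particular shufflers of [5, 12]. We leave open whether the term $(e^{\epsilon_1}-1)\epsilon_1$ can be removed from Theorem 2(a), and how far the polynomial factors multiplying $\delta_1$ can be reduced.
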